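# Optimal Ultimate Bounds for Learning-Rate and Fusion Control under Concept Drift

Claude

*Autonomous unpublished manuscript*

## Abstract

A multimodal learner can respond to concept drift by changing its learning rate and its fusion weights. Pan et al. argue that such a controller keeps the prediction error uniformly ultimately bounded, but they do not determine the bound. We find the smallest possible bound, up to constant factors, for least squares with exact gradients, condition number $\kappa$, and drift $\delta$ per step. With fixed or slowly moving fusion weights, it is $\Theta(\kappa^{2/3}\delta)$. With unrestricted fusion of two branches that carry the same information, it is $\Theta(\kappa^{3/5}\delta)$, and no fixed number of additional branches lowers the exponent. The lower bounds hold for every controller, even one that observes the full state. The upper bounds are attained by periodic schedules that use no feedback.

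## 1 Introduction

A model deployed on a drifting stream must predict at every step, so its largest recurring error matters. Control theory calls this quantity the ultimate bound. The LS-OGD framework of Pan, Zhu, Cole, Wilson, and Woodard [1] regulates it with two actuators: the learning rate of online gradient descent and the weight that fuses two modalities. Its main theorem asserts that some ultimate bound exists under bounded drift, and that the error vanishes when the drift stops.

We ask how small any controller with these actuators can make the bound. Three difficulties arise. (1) **Lag versus overshoot:** Short steps leave an error of order $\kappa\delta$ in flat directions. Long steps reduce this lag but amplify fresh drift in steep directions. (2) **Hidden error:** The fusion weight determines both which branch is trained and which branch's error is visible. A controller can conceal a damaged branch, so the squared error alone cannot account for the state of the system. (3) **Arbitrary feedback:** A limit on the architecture must cover every adaptation rule, including rules under which concealed parameters diverge.

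Our contributions are:

**A Lower Bound for All Controllers:** For any fixed number of branches, every controller has ultimate bound $\Omega(\kappa^{3/5}\delta)$. If the fusion weight moves slowly, as prescribed in [1], the bound is $\Omega(\kappa^{2/3}\delta)$. The architecture therefore cannot reach the $O(\sqrt\kappa\,\delta)$ available to general first-order methods [2].

**An Optimal Learning-Rate Schedule:** We construct a schedule for plain gradient descent with ultimate bound $O(\kappa^{2/3}\delta)$, with no logarithmic factor. We also find the optimal order under every cap $H\ge2$ on the learning rate.

**A Polynomial Gain from Fusion:** Two redundant branches attain $O(\kappa^{3/5}\delta)$. The schedule takes a long step on one branch, immediately switches the prediction to the other, and then removes the overshoot gradually.

## 2 Related Work

**Tracking a Drifting Minimizer:** Madden, Becker, and Dall'Anese [2] show that the best constant-step gradient method has tracking error $(\kappa+1)\delta/2$. They also show that $\Theta(\sqrt\kappa\,\delta)$ is optimal among general first-order methods on smooth strongly convex sequences. Their optimal method uses momentum and reports a stale iterate between restarts. These results leave the power of varying step sizes undetermined. Stochastic tracking and learning-rate schedules under drift are studied in [3, 4]. Demidovich and Richtárik [5] quantify the delay caused by a small step cap in isotropic regression.

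**Long Steps and Their Stability:** Young [6] accelerated gradient descent on quadratics with Chebyshev steps, and Lebedev and Finogenov [7] found stable orderings of these steps. The closest work to ours is that of Agarwal, Goel, and Zhang [8]. For a fractal Chebyshev schedule with steps up to $H$, they bound the accumulated effect of additive disturbances by $O(H^{1+1/\ln4}\log H)$. Balancing this against a lag of $\kappa/\sqrt H$ would give an exponent near $0.775$. Our schedule accumulates only $O(H)$ per period with one branch, and $O(H^{3/4})$ with two. Lemma 3 is a variant of the product estimates in [7, 8] and uses their dyadic decomposition. Recent limits on long steps concern stationary convex objectives [9] and gradient noise [10].

**Adaptive Fusion:** In [1], fusion control isolates an unreliable modality. Here it helps even when the modalities are equally reliable. The mechanism uses von Neumann's alternating projections [11] and resembles the quantum Zeno effect [12].

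## 3 Preliminary and Problem Formulation

**Concept Drift Definition:** Features $x$ have second-moment matrix $A$. At time $t$, the label has conditional mean $\langle\theta_t^*,x\rangle$. Following [1], we measure drift by the change in the optimal output, and set $d_t=A^{1/2}(\theta_t^*-\theta_{t+1}^*)$.

**Multimodal Learning Model:** There are $M$ linear branches with outputs $\langle\theta_t^{(m)},x\rangle$. This covers modalities that are orthogonal transformations of a common signal. The prediction averages these outputs with weights $a_t$ in the probability simplex. For $M=2$, we write $a_t=(\alpha_t,1-\alpha_t)$. All branches take one gradient step, with rate $\eta_t$, on half the population squared loss of the fused prediction. Linear branches on arbitrary modalities with fixed fusion weights reduce to $M=1$, by stacking their weighted features.

**State-Space Representation:** Let $W_t$ have columns $A^{1/2}(\theta_t^{(m)}-\theta_t^*)$. Let $e_t$ be the square root of the excess mean squared error. Then

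$$
e_t=\|W_ta_t\|,\qquad W_{t+1}=W_t-\eta_tAW_ta_ta_t^\top+d_t\mathbf 1^\top. \tag{1}
$$

Put $v_t=a_t/\|a_t\|$ and $h_t=\eta_t\|a_t\|^2$. We call $(h_t,v_t)$ an *action* and $h_t$ its *step*. Note that

$$
\mathbf 1^\top v_t\ge1,\qquad h_t\le\eta_t\le Mh_t,\qquad e_t\le\|W_tv_t\|\le\sqrt M\,e_t.
$$

At an eigenvalue $\lambda$ of $A$, the action applies the matrix $J_t(\lambda)=I-h_t\lambda v_tv_t^\top$ to the vector of branch errors.

**Adaptation Controller:** A controller chooses $(\eta_t,a_t)$ as an arbitrary function of $A$, $\delta$, and $W_1,\dots,W_t$. This includes the rules of [1], line search, and Polyak and Barzilai–Borwein steps.

**Schedules and Gain:** A *schedule* $w$ is a finite sequence of actions. Its length is $|w|$, and its *mass* is the sum of its steps. For $1\le s\le t\le|w|+1$, let $\Phi_{s,t}=J_{t-1}\cdots J_s$, and let $\Phi_w=\Phi_{1,|w|+1}$. The *norm* of a segment of $w$ is the operator norm of its product at $\lambda$. Writing $\|F\|_\infty=\sup_{0\le\lambda\le1}\|F(\lambda)\|$, define

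$$
\operatorname{gain}(w)=\max_{t\le|w|}\ \sum_{s\le t}\|v_t^\top\Phi_{s,t}\|_\infty .
$$

The symbols $c$ and $C$ denote positive absolute constants, and $u_1,u_2$ are the coordinate vectors.

## 4 Main Results

This section states the lower bound and then the matching constructions. The schedules are specified in Appendix A, and the proofs are in Appendix C.

### 4.1 Foundational Axioms

**Axiom 1 (Bounded Drift)** $\|d_t\|\le\delta$ for all $t$.

**Axiom 2 (Conditioning)** $\kappa^{-1}I\preceq A\preceq I$, where $\kappa\ge2$. The dimension is finite but unrestricted.

**Axiom 3 (Actuator Range)** $0\le\eta_t\le H$, where $2\le H\le\infty$.

With one branch and no drift, $H=2$ is the largest cap under which the Lyapunov function $e_t^2/2$ of [1] can never increase.

### 4.2 Characterizing the Steps a Stable Controller Can Take

One instance serves for all controllers. By scaling, take $\delta=\sqrt3$. Divide time into *epochs* of length $T=M\lceil\kappa\rceil$. Let $A$ be diagonal with the following blocks, each of dimension $M+1$.

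- The *fast block* has eigenvalue $1$. Its drift is a unit vector orthogonal to the current columns of $W_t$ in that block.
- The *grid blocks* have eigenvalues $\lambda_j=\frac{1+\kappa^{-1}}2+\frac{1-\kappa^{-1}}2\cos\frac{\pi j}T$ for $0\le j\le T$. Their drift is chosen in the same way, with norm $\sigma=(T+1)^{-1/2}$.
- The *slow block* has eigenvalue $1/\kappa$. Its drift is constant within each epoch. It is a unit vector orthogonal to the block's columns at the start of that epoch.

Call $E$ a *ceiling* for a run if $\sqrt M\,e_t\le E$ for all large $t$. For an epoch, let $\bar h$ and $q$ be the averages of $h_t$ and $h_t^2$.

**Lemma 1 (Energy Budget)** *If $E$ is a ceiling, then:*

*(i) $E\ge\sqrt M$, and $h_t\langle a_t,a_{t+1}\rangle\le2E$ for all large $t$;*

*(ii) infinitely many epochs have $q\le38E^2$.*

Part (i) says that an overshoot is visible at once unless the fusion weights jump. Part (ii) says that a concealed overshoot must eventually be removed through visible error.

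**Lemma 2 (Speed Limit)** *If $E\le\kappa/2$ is a ceiling, every sufficiently late epoch with $q\le38E^2$ satisfies*

$$
\frac{\kappa}{2E}\le\bar h\le\frac{C}{\sqrt s}+\frac{sq}2\qquad\text{for all }s\in[1/\kappa,1].
$$

The slow block requires a large average step. The grid blocks permit a large average only if some steps are much larger still.

### 4.3 The Error Floor under Bounded Concept Drift

**Theorem 1 (Lower Bound for Every Controller)** *On the instance above, scaled to drift $\delta$, every controller and every initial state satisfy*

$$
\limsup_{t\to\infty}e_t\ \ge\ \frac{c\,\delta}{\sqrt M}\Big(\kappa^{3/5}+\frac{\kappa}{\sqrt H}+\chi^{1/3}\kappa^{2/3}\Big),
\qquad \chi=\liminf_{t\to\infty}\langle a_t,a_{t+1}\rangle .
$$

No boundedness of the individual branches is assumed. Against a deterministic controller, the drift can be computed in advance. Against a randomized controller, the bound holds on every sample path, with drift that depends on the current state.

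### 4.4 Attaining the Floor with Learning Rates and Fusion Weights

We start from Chebyshev steps in bit-reversed order. For $i=\sum_j b_j2^j\ge1$ with binary digits $b_j$, let

$$
r(i)=\sum_jb_j2^{-j-1},\qquad g_i=\frac1{\sin^2(\pi r(i))}.
$$

**Lemma 3 (Products of Chebyshev Steps)** *Let $n\ge2$ be a power of two and let $\lambda\in[0,1]$.*

*(i) The steps $g_1,\dots,g_{n-1}$ lie in $[1,n^2/4]$. At most $n/\sqrt B$ of them exceed $B$. For each $p>1/2$, $\sum_{i<n}g_i^p\le C_pn^{2p}$.*

*(ii) $\prod_{i<n}|1-g_i\lambda|\le(1+n^2\lambda/4)^{-1}$.*

*(iii) For an interval $I$ of indices with largest step $g_I$, $\prod_{i\in I}|1-g_i\lambda|\le(1+3g_I\lambda)^4$.*

We surround each of these steps with shorter copies of the schedule being constructed. The copies damp the drift that the step would amplify, and their total length is only $O(n)$.

**Proposition 1 (Low-Gain Schedules)** *Let $(M,\gamma)$ be $(1,2)$ or $(2,3/2)$. There are absolute constants $K_1,K_2,K_3\ge1$ such that, for each power of two $n\ge2$, some schedule $D_n$ with steps at most $n^2/4$ satisfies, for all $\lambda\in[0,1]$:*

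*(P1) its length is at most $K_1n$ and its mass is at most $K_1n^2$;*

*(P2) $\|\Phi_{D_n}\|\le(1+n^2\lambda)^{-8}$, and $\Phi_{D_n}\ge0$ if $M=1$;*

*(P3) each prefix or suffix of length $\ell$ has norm at most $K_2/(1+\ell^2\lambda)$;*

*(P4) $\operatorname{gain}(D_n)\le K_3n^\gamma$.*

For $M=2$, the gain is polynomially smaller than the largest step. The next lemma provides the mechanism. Write $D_N[v]$ for the one-branch schedule $D_N$ played with a fixed direction $v$, and call it a *piece of scale $N$*.

**Lemma 4 (Draining a Concealed Error)** *For every $R\ge1$, there is a two-branch schedule $Z$ of length at most $CR^2$ and mass at most $CR^{5/2}$, made of pieces with $N^2\le CR^{5/2}$, such that for all $\lambda\in(0,1]$,*

$$
\max_{t\le|Z|}|v_t^\top\Phi_{1,t}u_1|\le\frac{C}{R\lambda^{2/5}},
\qquad \|\Phi_Zu_1\|\le\frac{C}{R\lambda^{2/5}}.
$$

Thus an error in a steep direction of branch 1 can be drained in $O(R^2)$ steps while only an $O(1/R)$ fraction is ever visible. A period of length $O(n)$ allows $R\approx\sqrt n$, which turns an overshoot of $n^2$ into a visible error of $n^{3/2}$.

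**Theorem 2 (Matching Upper Bounds)** *Under Axioms 1–3, there are periodic schedules, depending only on $\kappa$ and $H$, such that from every initial state*

$$
\limsup_{t\to\infty}e_t\le
\begin{cases}
C\delta\,(\kappa^{2/3}+\kappa/\sqrt H)&\text{using one branch},\\[2pt]
C\delta\,(\kappa^{3/5}+\kappa/\sqrt H)&\text{using two branches}.
\end{cases}
$$

*The error of each branch in use stays bounded. If $d_t\to0$, then $e_t\to0$.*

Both qualitative guarantees sought in [1] are therefore compatible with the optimal bound.

**Corollary 1 (Optimal Ultimate Bounds)** *The smallest worst-case value of $\limsup_te_t$ has the following order.*

| Fusion control | Optimal ultimate bound |
|---|---|
| One branch, or two with $\lvert\alpha_{t+1}-\alpha_t\rvert\le\Delta$ for a fixed $\Delta<1$ | $(\kappa^{2/3}+\kappa/\sqrt H)\,\delta$ |
| Unrestricted, with any fixed $M\ge2$ | $(\kappa^{3/5}+\kappa/\sqrt H)\,\delta$ |

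**Remark 1 (The Cost of Conservative Control)** The analysis in [1] keeps both the learning rate and the fusion increments small. The first choice forces an error of order $\kappa\delta$. The second forfeits the improvement from $2/3$ to $3/5$, which requires almost complete switches between branches.

## 5 Conclusion

Learning-rate control lowers the worst-case ultimate bound from order $\kappa\delta$ to order $\kappa^{2/3}\delta$. Fusion control of redundant branches lowers it to order $\kappa^{3/5}\delta$. Neither exponent can be improved by better drift detection or richer feedback. Further progress requires changing the learner, for example by adding momentum or separating the reported model from the trained one. Limitations are discussed in Appendix D.

## References

[1] T. B. Pan, M. Zhu, A. Cole, R. Wilson, and D. Woodard. Lyapunov-stable adaptive control for multimodal concept drift. arXiv:2510.15944, 2025.

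[2] L. Madden, S. Becker, and E. Dall'Anese. Bounds for the tracking error of first-order online optimization methods. *J. Optim. Theory Appl.*, 2021. arXiv:2003.02400.

[3] J. Cutler, D. Drusvyatskiy, and Z. Harchaoui. Stochastic optimization under distributional drift. *JMLR*, 24(147), 2023.

[4] M. Fahrbach, A. Javanmard, V. Mirrokni, and P. Worah. Learning rate schedules in the presence of distribution shift. arXiv:2303.15634, 2023.

[5] Y. Demidovich and P. Richtárik. Drift, computation, and prediction: Toward an optimization foundation for continual learning. arXiv:2612.43520.

[6] D. Young. On Richardson's method for solving linear systems with positive definite matrices. *Journal of Mathematics and Physics*, 32, 1953.

[7] V. I. Lebedev and S. A. Finogenov. Ordering of the iterative parameters in the cyclical Chebyshev iterative method. *USSR Comput. Math. Math. Phys.*, 11, 1971.

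[8] N. Agarwal, S. Goel, and C. Zhang. Acceleration via fractal learning rate schedules. *ICML*, 2021. arXiv:2103.01338.

[9] J. Ma and Y. Chen. A lower bound for stepsize-based acceleration of gradient descent. arXiv:2608.10418, 2026.

[10] *The sample cost of long gradient steps.* arXiv:2612.50733.

[11] J. von Neumann. *Functional Operators, Vol. II.* Princeton University Press, 1950.

[12] B. Misra and E. C. G. Sudarshan. The Zeno's paradox in quantum theory. *J. Math. Phys.*, 18, 1977.

## Appendix A: Proposed Algorithm

Juxtaposition denotes concatenation in time order, and a power denotes repetition.

### A.1 The Drain

Given $R\ge1$, the schedule $Z$ has stages $i=0,\dots,\lfloor\log_2R\rfloor$. Set $\vartheta_i=2^i/R$ and $v^{(i)}=(\sin\vartheta_i,\cos\vartheta_i)$. Let $N_i$ be the least power of two that is at least $\max(2,2^{5i/4})$. Stage $i$ consists of $\lceil14/\vartheta_i^2\rceil$ rounds of

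$$
D_{N_i}[u_2]\;D_{N_i}[v^{(i)}].
$$

Let $Z'$ be $Z$ with the two branches exchanged.

### A.2 Gadgets

Fix $n$, put $E=n^\gamma$, and let $1\le h\le n^2$. A *gadget* applies the step $h$ to each branch.

- The *plain gadget* is $(h,u_1)\cdots(h,u_M)$.
- For $M=2$, $n\ge4$, and $h>E$, the *hidden gadget* is $(h,u_1)\,Z\,Y\,(h,u_2)\,Z'$. Here $R=h/E$ and $Y=D_N[u_1]D_N[u_2]$, where $N$ is the largest power of two at most $\sqrt E$.

### A.3 The Main Schedule

The constants $\epsilon\le1/2$ and $n_0\ge4$ are chosen in Appendix C.6. For $1\le i<n$, let $\Gamma_i$ be the gadget for $g_i$. It is hidden if $M=2$, $n\ge n_0$, and $g_i>E$, and it is plain otherwise. Set

$$
\nu_i=\epsilon\sqrt{g_i}\,(g_i/n^2)^{1/128},\qquad\nu_0=\nu_n=0.
$$

For $0\le i<n$, the *pad* $P_i$ is the $M$-branch schedule $D_m$, where $m$ is the largest power of two at most $\max(\nu_i,\nu_{i+1})$. The pad is empty if this maximum is below $2$. Since $m\le\epsilon n<n$, we may define recursively

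$$
B_n=P_0\Gamma_1P_1\cdots\Gamma_{n-1}P_{n-1},\qquad
D_n=B_2^{128}B_4^{128}\cdots B_n^{128}\,B_n^{128}\cdots B_4^{128}B_2^{128}.
$$

## Appendix B: Additional Results

Within a gadget $\Gamma$, let $O_t=v_t^\top$ for $t\le|\Gamma|$, and let $O_{|\Gamma|+1}=I$.

**Lemma 5 (Gadget Estimates)** *Every gadget satisfies the following.*

*(G1) Its mass is at most $Ch$. Its length is at most $2$ if plain, and at most $C(h^2/E^2+\sqrt E)$ if hidden.*

*(G2) $\|\Phi_\Gamma\|\le|1-h\lambda|+\xi h\lambda(1+h\lambda)^2$, where $\xi=0$ if plain and $\xi=Ch^{3/2}E^{-5/2}$ if hidden.*

*(G3) Each prefix and suffix has norm at most $C(1+h\lambda)^2$.*

*(G4) Put $E'=h$ if plain and $E'=E$ if hidden. For all $t\le|\Gamma|+1$ and $L\ge0$,*

$$
\sum_{s\le t}\|O_t\Phi_{s,t}\|_\infty+\sum_{\ell=1}^L\Big\|\frac{O_t\Phi_{1,t}}{1+\ell^2\lambda}\Big\|_\infty\le C(E'+n^{1/4}L).
$$

The first sum accounts for drift arriving during the gadget. The second accounts for drift arriving during the preceding pad.

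## Appendix C: Proofs

Proposition 1 for $M=1$ uses only Lemma 3 and the plain case of Lemma 5. It is then used to prove Lemma 4 and the hidden case of Lemma 5, where its constants count as absolute. These give Proposition 1 for $M=2$, so there is no circularity.

### C.1 Proof for Lemma 1

Let $X_t$ be the restriction of $W_t$ to the fast block or a grid block. Let $G_t=X_t^\top X_t$, and let $b_t$ be the drift in that block. Since $X_{t+1}=X_tJ_t+b_t\mathbf 1^\top$ and $b_t^\top X_t=0$,

$$
G_{t+1}=J_tG_tJ_t+\|b_t\|^2\mathbf 1\mathbf 1^\top. \tag{2}
$$

For the rest of this proof, use the fast block.

(i) For $t\ge2$, we have $G_t\succeq\mathbf 1\mathbf 1^\top$. Hence $e_t\ge1$ and $E\ge\sqrt M$. Applying (2) again gives

$$
e_{t+1}\ge|\mathbf 1^\top J_ta_{t+1}|=|1-\eta_t\langle a_t,a_{t+1}\rangle|.
$$

The claim follows because $h_t\le\eta_t$.

(ii) Fix $R$ with $R^2>17TE^4$, so that $R\ge2\sqrt M E$. We use the saturated Lyapunov function

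$$
\Psi(X)=\sum_{i=1}^M\frac{s_i^2}{1+s_i^2/R^2}=R^2\operatorname{tr}(I-N),\qquad N=(I+XX^\top/R^2)^{-1},
$$

where the $s_i$ are the singular values of $X$. It takes values in $[0,MR^2]$. By (2) and monotonicity of eigenvalues, $\Psi(X_{t+1})\ge\Psi(X_tJ_t)$.

Take $t$ large, and put $y=X_tv_t$ and $\beta_t=h_t(h_t-2)\ge-1$. Then $\|y\|\le E$ and $(X_tJ_t)(X_tJ_t)^\top=X_tX_t^\top+\beta_tyy^\top$. With $N$ evaluated at $X_t$, the Sherman–Morrison formula gives

$$
\Psi(X_tJ_t)-\Psi(X_t)=\frac{\beta_t\|Ny\|^2}{1+\beta_t\,y^\top Ny/R^2}. \tag{3}
$$

The previous drift $b=b_{t-1}$ satisfies $b^\top X_t=\mathbf 1^\top$, so $b^\top y\ge1$. Since $(I-N)^2\preceq X_tX_t^\top/R^2$, we also have $\|(I-N)b\|\le\sqrt M/R$. Therefore

$$
\|Ny\|\ge b^\top Ny\ge1-\sqrt ME/R\ge\tfrac12 .
$$

If $\beta_t\ge0$, then (3) is at least $\frac18\min(\beta_t,R^2/E^2)$. If $\beta_t<0$, it is at least $-2E^2$. In both cases,

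$$
\Psi(X_{t+1})-\Psi(X_t)\ge\tfrac18\min(\beta_t^+,R^2/E^2)-2E^2 .
$$

Since $\Psi$ is bounded, the average of $\min(\beta_t^+,R^2/E^2)$ is at most $17E^2$ in infinitely many epochs. No term of such an epoch is truncated, because $R^2/E^2>17TE^2$. Finally, $h_t^2\le2\beta_t^++4$ gives $q\le38E^2$. ∎

### C.2 Proof for Lemma 2

**The slow block.** Let $b$ be the epoch's drift in this block, and let $X_t$ be the block's state. The row $b^\top X_t$ starts at zero. At each step, every entry gains $1$ and loses at most $h_tE/\kappa$. Just after the epoch, every entry is therefore at least $T(1-\bar hE/\kappa)$. A convex combination of the entries is at most $E\le T/2$. Hence $\bar h\ge\kappa/(2E)$.

**The grid blocks.** Let $p(\lambda)=\prod_t(1-h_t\lambda)$, with the product taken over the epoch. Fix a grid block. Put $\zeta=\sigma^2/T$, $S_t=G_t+\zeta I$, and $\rho=1-h_t\lambda_j=\det J_t$. By (2),

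$$
S_{t+1}=J_tS_tJ_t+\zeta(1-\rho^2)v_tv_t^\top+\sigma^2\mathbf 1\mathbf 1^\top .
$$

If $|\rho|\le1$, this gives $\rho^2\det S_t\le\det S_{t+1}$.

If $|\rho|>1$, then $|\rho|\le h_t\lambda_j$. Using (2), $G_t\succeq\sigma^2\mathbf 1\mathbf 1^\top$, and $\mathbf 1^\top v_t\ge1$, we obtain

$$
S_{t+1}\succeq\sigma^2\big(J_t\mathbf 1\mathbf 1^\top J_t+\mathbf 1\mathbf 1^\top\big)
\succeq\frac{\sigma^2}2(\mathbf 1-J_t\mathbf 1)(\mathbf 1-J_t\mathbf 1)^\top
\succeq\frac{\sigma^2\rho^2}2v_tv_t^\top .
$$

Thus $\rho^2v_t^\top S_{t+1}^{-1}v_t\le2/\sigma^2$, and

$$
\rho^2\det S_t\le\det(S_{t+1}+\zeta\rho^2v_tv_t^\top)\le(1+2/T)\det S_{t+1}.
$$

Multiplying over the epoch gives $p(\lambda_j)^2\le9\det S_{\rm end}/\det S_{\rm start}$.

Next, $\|X_{t+1}-X_t\|\le h_tE+1$. Each singular value therefore changes by at most $T(\bar hE+1)$ over the epoch. Since $\zeta^{-1/2}\le2T$,

$$
|p(\lambda_j)|\le3\big(1+2T^2(\bar hE+1)\big)^M .
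$$

We have $M\le E^2\le\kappa^2$, $T\le2\kappa^3$, $\bar h\le\sqrt q\le4\kappa$, and $M/T\le1/\kappa$. Consequently

$$
\frac1T\log\max_j|p(\lambda_j)|\le\frac{C\log\kappa}\kappa\le C\sqrt s. \tag{4}
$$

**Extrapolation.** We use Chebyshev's classical inequality: if a polynomial of degree at most $T$ has modulus at most $1$ at the points $\cos(\pi j/T)$, then its modulus at any real $|x|>1$ is at most $\cosh(T\operatorname{arccosh}|x|)$. This follows from Lagrange interpolation, because the basis polynomials alternate in sign at $x$.

Rescale $[1/\kappa,1]$ to $[-1,1]$. The point $-s$ maps to a point of modulus at most $1+8s$, and $\operatorname{arccosh}(1+8s)\le4\sqrt s$. With (4), this yields

$$
s\bar h-\frac{s^2q}2\le\frac1T\sum_t\log(1+sh_t)=\frac1T\log p(-s)\le C\sqrt s .
$$

Dividing by $s$ completes the proof. ∎

### C.3 Proof for Lemma 3

(i) The steps are a permutation of the numbers $\csc^2(\pi j/n)$ for $1\le j<n$. All the claims follow from

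$$
1\le\csc^2(\pi j/n)\le\frac{n^2}{4\min(j,n-j)^2}.
$$

(ii) Write $\lambda=\sin^2\phi$. We use the identities

$$
\sin^2x-\sin^2\phi=\sin(x-\phi)\sin(x+\phi),\qquad\prod_{j=0}^{m-1}|2\sin(x+\pi j/m)|=2|\sin mx| .
$$

They show that the product equals $\sin^2(n\phi)/(n^2\lambda)$. Iterating $4\csc^22x\ge\csc^2x+1$ gives $n^2\csc^2(n\phi)\ge1/\lambda+n^2/4$, as required.

(iii) For a dyadic interval $[a2^l,(a+1)2^l)$ with $a\ge1$, the same identities show that the product is

$$
|1-g_a\sin^2(2^l\phi)|\le\max\{1,\ g_a\min(1,4^l\lambda)\}. \tag{5}
$$

Write $I=[i,i')$. Split it at the integer in $[i,i']$ divisible by the highest power of two, say $2^{l_0}$. Each side has length below $2^{l_0}$. Moving away from the split, decompose a side into dyadic intervals $[a_j2^{l_j},(a_j+1)2^{l_j})$ with $l_0>l_1>l_2>\cdots$.

Put $k=l_{j-1}-l_j$. The binary expansion of $a_j$ ends in exactly $k$ zeros on the right side, and in exactly $k$ ones on the left side. So $r(a_j)$ is at distance at least $2^{-k-1}$ from the integers, and $g_{a_j}\le4^k$. For $j\ge2$, the bound (5) is therefore at most

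$$
\frac{\max(1,4^{l_{j-1}}\lambda)}{\max(1,4^{l_j}\lambda)} .
$$

These ratios telescope. Including the first interval, the side contributes at most $\max(1,4^{l_1}g_{a_1}\lambda)^2$.

Let $x$ be the distance from $r(a_1)$ to the integers, so that $g_{a_1}\le1/(4x^2)$. The first interval contains an index whose $r$-value is at distance $2^{-l_1}x$ from the integers. Hence $g_I\ge4^{l_1}/(\pi x)^2\ge4^{l_1}g_{a_1}/3$. Multiplying the bounds for the two sides completes the proof. ∎

### C.4 Proof for Lemma 4

By (P1), the length of $Z$ is at most $C\sum_iR^24^{-i}2^{5i/4}\le CR^2$. Its mass is at most $C\sum_iR^24^{-i}2^{5i/2}\le CR^{5/2}$. The bound on the scales is immediate.

A piece $D_N[v]$ acts as $I-(1-p)vv^\top$, where $p$ is the one-branch product. By (P2), $p\in[0,1]$, and $p\le1/2$ when $N^2\lambda\ge1$. A piece is therefore a convex combination of the identity and the projection onto $v^\perp$.

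Follow the vector $x$, initially $u_1$, from piece to piece. Its norm never increases. During stage $i$, it stays in the convex cone spanned by $u_1$ and $(\cos\vartheta_i,-\sin\vartheta_i)$. Indeed, the two projections map this cone onto its boundary rays, and the cones grow with $i$. In this cone, $|v^\top x|\le\vartheta_i\|x\|$ for both directions $v$ used in the stage. Inside a piece, (P3) shows that the component along $v$ grows by at most a constant factor.

Suppose that $p\le1/2$ in stage $i$. In one round, let $y_1$ and $y_2$ be the components along the active direction just before the first and second pieces. The squared norm falls by at least $\frac34(y_1^2+y_2^2)$. At the start of the round, $|\langle v^{(i)},x\rangle|\le|y_1|+|y_2|$, so

$$
(1-\cos\vartheta_i)\|x\|^2\le\langle u_2,x\rangle^2+\langle v^{(i)},x\rangle^2\le3(y_1^2+y_2^2).
$$

Since $\vartheta_i\le1$, a round multiplies $\|x\|^2$ by at most $1-\vartheta_i^2/10$. The stage therefore at least halves $\|x\|$.

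Let $i_0\ge0$ be the least integer with $2^{i_0}\ge\lambda^{-2/5}$. Every stage $i\ge i_0$ has $N_i^2\lambda\ge1$. Thus $\|x\|\le2^{i_0-i}$ at the start of every stage $i$, and the visible component during that stage is at most

$$
C\vartheta_i2^{i_0-i}=C2^{i_0}/R.
$$

The final norm is at most $2^{i_0-\lfloor\log_2R\rfloor-1}\le2^{i_0}/R$. Since $2^{i_0}\le2\lambda^{-2/5}$, both claims follow. ∎

### C.5 Proof for Lemma 5

For a plain gadget, $\Phi_\Gamma=(1-h\lambda)I$, and every segment has norm at most $1+h\lambda$. All four claims follow, using $(1+h\lambda)/(1+\ell^2\lambda)\le1+h/\ell^2$.

Now take a hidden gadget. Here $R\le n^{1/2}$, so $R^{5/2}\le n^{5/4}\le E<h$. Lemma 4 gives (G1). In particular, $|\Gamma|\le Cn$, and every piece has $N^2\le CE$. Complete pieces have norm at most $1$, and their prefixes and suffixes have norm at most $C$. This gives (G3).

A piece of mass $S$ differs from $I$ by at most $\min(1,e^{S\lambda}-1)\le2S\lambda$. Telescoping gives $\|\Phi_Z-I\|\le CR^{5/2}\lambda$. Also, $\Phi_Y=pI$ with $0\le p\le\min\{1,C(1+E\lambda)^{-8}\}$. Writing $J^{(m)}=I-h\lambda u_mu_m^\top$, we have

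$$
\Phi_\Gamma=p\,\Phi_{Z'}J^{(2)}\Phi_ZJ^{(1)},\qquad J^{(2)}J^{(1)}=(1-h\lambda)I.
$$

Substituting $\Phi_Z=I+(\Phi_Z-I)$ proves (G2).

For (G4), let $\tau$ be the position of $(h,u_2)$, and put $f(\lambda)=\min(h\lambda,E\lambda^{3/5})$. Expand $J^{(1)}$ and $J^{(2)}$, and apply Lemma 4 and the prefix bounds. This gives

$$
\|O_t\Phi_{1,t}\|\le C(1+f(\lambda))\qquad(t\le\tau), \tag{6}
$$

and, for every matrix $F$,

$$
\|O_t\Phi_{\tau,t}F\|\le C\|F\|+Cf(\lambda)\|u_2^\top F\|\qquad(t>\tau). \tag{7}
$$

We also use $f(\lambda)/(1+\ell^2\lambda)\le E\ell^{-6/5}$ for $\ell\ge1$.

**The second sum.** For $t\le\tau$, inequality (6) bounds it by $C(L+E)$.

For $t>\tau$, take $F=\Phi_{1,\tau}=p\Phi_ZJ^{(1)}$. Then $\|F\|\le p(1+h\lambda)$. Since $R^{5/2}\le E$ and $R^{5/2}h\le n^{1/4}E^2$,

$$
\|u_2^\top F\|\le p\big(1+CR^{5/2}\lambda(1+h\lambda)\big)\le\frac{Cn^{1/4}}{1+E\lambda}.
$$

By (7), $\|O_t\Phi_{1,t}\|\le Cn^{1/4}(1+h\lambda)/(1+E\lambda)$. The second sum is thus at most

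$$
Cn^{1/4}\sum_{\ell\le L}\Big(1+\frac h{\max(E,\ell^2)}\Big)\le Cn^{1/4}\Big(L+\frac h{\sqrt E}\Big)\le C(n^{1/4}L+E).
$$

**The first sum.** The term $s=1$ is at most twice the second sum with $L=1$, hence at most $CE$.

Consider next the segments $[s,t)$ that contain neither position $1$ nor position $\tau$. Those lying inside a single piece contribute $O(N^2)=O(E)$ in total, by (P1), (P3), and (P4) for one branch. Each remaining segment consists of a suffix, complete pieces, and a prefix, so it has norm at most $C$. These contribute $O(n)$.

Finally, suppose that $2\le s\le\tau<t$. Put $\ell=\tau-s$ and $F=\Phi_{s,\tau}$, so that $\|F\|\le C$. Because $Y$ ends with $D_N[u_2]$, properties (P2) and (P3) give

$$
\|u_2^\top F\|\le\frac{C}{1+\min(\ell^2,E)\lambda}.
$$

By (7), these terms total at most

$$
C\Big(n+E+\sum_{\ell\ge1}E\ell^{-6/5}+\frac{nh}E\Big)\le CE .
$$

This proves (G4). ∎

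### C.6 Proof for Proposition 1

We use strong induction on $n$. For $n=2$ all pads are empty, so no hypothesis is needed. The constants are chosen in the order $K_1,K_2,\epsilon,n_0,K_3$, and $C$ is independent of all five. Each estimate proved for $B_n$ also holds for $B_m$, $m<n$, with $m$ in place of $n$. Put $x=n^2\lambda$.

**Step 1: Length and mass.** By (G1) and Lemma 3(i), the gadgets of $B_n$ have total mass at most $Cn^2$. The plain ones have total length at most $2n$. The hidden ones have total length at most

$$
C\Big(\frac{n^4}{E^2}+\sqrt E\cdot\frac n{\sqrt E}\Big)\le Cn.
$$

Lemma 3(i) also gives $\sum\nu_i\le C\epsilon n$ and $\sum\nu_i^2\le C\epsilon n^2$. Summing over scales, $D_n$ has length at most $C(1+K_1\epsilon)n$ and mass at most $C(1+K_1\epsilon)n^2$. Choosing $K_1=2C$ and $\epsilon\le1/K_1$ proves (P1).

The pieces of a hidden gadget have steps at most $Cn^{3/2}$. Hence all steps are at most $n^2/4$ if $n_0$ is large.

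**Step 2: Contraction.** Define $\omega_i=\min\{1,5^4(1+\nu_i^2\lambda)^{-4}\}$. By (P2), each pad next to $\Gamma_i$ has norm at most $\omega_i^2$. This includes empty pads, for which $\omega_i=1$. Hence

$$
\|\Phi_{P_i}\|\le\omega_i\omega_{i+1}. \tag{8}
$$

Since $g_i/\nu_i^2\le\epsilon^{-2}n^{1/32}$,

$$
(1+3g_i\lambda)^4\omega_i\le Q:=15^4\epsilon^{-8}n^{1/8}. \tag{9}
$$

For an interval $I$ of indices, put

$$
U_I=\prod_{i\in I}\omega_i|1-g_i\lambda|,\qquad V_I=\prod_{i\in I}\omega_i\|\Phi_{\Gamma_i}\|.
$$

Lemma 3(iii) and (9) give $U_I\le\min\{Q,(1+x)^4\}$.

By (G2) and (9), the $i$th factor of $V_I$ exceeds that of $U_I$ by at most $z_i=Q\xi_i\min(1,x)$. Lemma 3(i) gives

$$
z:=\sum_iz_i\le CQn^{-3/4}\min(1,x).
$$

Expand the resulting upper bound on $V_I$. Selecting $j\ge1$ of the factors $z_i$ leaves $j+1$ intervals, possibly empty, so these terms total at most $Q^{j+1}z^j$. Since $Q^3n^{-3/4}=O_\epsilon(n^{-3/8})$, a sufficiently large $n_0$ ensures that

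$$
V_I\le U_I+\tfrac1{10}n^{-1/4}\min(1,x). \tag{10}
$$

For $n<n_0$ or $M=1$, inequality (10) holds because $z=0$.

By (8), (10), Lemma 3(ii), and $x\le n^2$,

$$
\|\Phi_{B_n}\|\le\frac1{1+x/4}+\frac1{10}\min(x,x^{-1/8})\le(1+x)^{-1/16}. \tag{11}
$$

To check the last inequality for $x\le1$, note that the middle expression is at most $1-x/10$. For $x\ge1$, the inequality $4+x\ge5x^{1/5}$ bounds it by $0.9x^{-1/8}\le(2x)^{-1/16}$.

Taking the 128th power in (11) proves the bound in (P2). For $M=1$, the product is nonnegative because all powers are even.

**Step 3: Prefixes and suffixes.** A prefix of $B_n$ consists of complete pads and gadgets, followed by a prefix of one pad or gadget. Every gadget that it meets is preceded by a complete pad, which supplies the factor $\omega_i$ by (8). The complete gadgets therefore contribute at most $V_I\le2\min\{Q,(1+x)^4\}$.

A final partial gadget, with its factor $\omega_i$, contributes at most $C\min\{Q,(1+x)^2\}$ by (G3) and (9). By (P1) and (P3), a final partial pad contributes at most

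$$
\min\{K_2,\exp(K_1\epsilon^2x)\}\le3(1+x),
$$

provided that $K_1K_2\epsilon^2\le1$. To see this, consider $x\le K_2$ and $x>K_2$ separately.

The argument for suffixes is symmetric. Thus every prefix or suffix of $B_n$ has norm at most

$$
\min\{C(1+x)^6,\ CK_2Q^2\}. \tag{12}
$$

Now take a nonempty prefix or suffix of $D_n$, of length $\ell$. Let $B_m$ be the largest block that it meets, so that $\ell\le K_1m$. If $m\ge4$, it contains a complete $B_{m/2}^{128}$. By (11) and (12), its norm is at most

$$
\frac{C(1+m^2\lambda)^6}{(1+m^2\lambda/4)^{8}}\le\frac{C}{1+m^2\lambda}\le\frac{CK_1^2}{1+\ell^2\lambda}.
$$

For $m=2$, the last two bounds follow directly from (12). Choosing $K_2=CK_1^2$ proves (P3).

**Step 4: Gain.** Here $C'$ may depend on $K_1,K_2,\epsilon,n_0$, but not on $K_3$ or $n$. Fix a position $t$ in a top-level block $B_m$ of $D_n$. Pads and gadgets below are those in the definition of this $B_m$. We divide the positions $s\le t$ into four classes.

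(a) *The position $s$ lies in an earlier block.* The segment consists of a suffix, complete blocks, and a prefix. By (11) and (12), its norm is at most $C'Q^4\le C'n^{1/2}$.

In the remaining classes, $s$ lies in the same block as $t$.

(b) *The interval $[s,t]$ meets at least two gadgets.* Each of them is adjacent to a complete pad inside $[s,t)$, and so receives its factor $\omega_i$. The first and last gadgets contribute at most $CQ$ each. The interior gadgets contribute at most $2Q$, and the partial pads at the ends contribute at most $K_2^2$. The norm is at most $C'n^{3/8}$.

Classes (a) and (b) contain at most $K_1n$ positions, so together they contribute at most $C'n^{3/2}$.

(c) *The interval $[s,t]$ meets exactly one gadget.* This gadget is determined by $t$. Apply (G4), with $L\le K_1n$ the length of the preceding pad, and use (P3) for that pad's suffixes. If $t$ lies in the following pad, use (G4) at the gadget's exit and multiply by $K_2$. Since $E'\le\max(n^\gamma,n_0^2)$, the total is at most $C'n^\gamma$.

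(d) *The interval $[s,t]$ lies in one pad.* By induction, the total is at most $K_3(\epsilon n)^\gamma\le K_3n^\gamma/2$.

Thus $\operatorname{gain}(D_n)\le(C'+K_3/2)n^\gamma$. Choosing $K_3=2C'$ proves (P4). ∎

### C.7 Proof for Theorem 1

Scale to $\delta=\sqrt3$. If $\limsup_te_t=\infty$, there is nothing to prove. Otherwise, every $E>\sqrt M\limsup_te_t$ is a ceiling. It suffices to bound $E$ below by a constant multiple of each of the three terms. Each term is at most $\kappa$, so we may assume that $E\le\kappa/2$. Take a late epoch supplied by Lemma 1(ii).

If $E\le\kappa^{3/4}$, apply Lemma 2 with $s=E^{-4/3}$. This gives $\kappa/(2E)\le CE^{2/3}$, and hence

$$
E\ge c\kappa^{3/5}. \tag{13}
$$

If $E>\kappa^{3/4}$, inequality (13) is immediate.

Suppose next that every step in the epoch is at most $B$, where $B\ge1$. Then $q\le B\bar h$. If $B\le\kappa$, Lemma 2 with $s=1/B$ gives $\bar h\le C\sqrt B$, so

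$$
E\ge c\kappa/\sqrt B. \tag{14}
$$

If $B>\kappa$, inequality (14) follows from (13).

Taking $B=H$ gives the second term. If $\chi>0$, Lemma 1(i) allows $B=4E/\chi$ in all late epochs. Then (14) gives $E\ge c\chi^{1/3}\kappa^{2/3}$. ∎

### C.8 Proof for Theorem 2

Let $n$ be the largest power of two at most $\min\{2\kappa^{1/(\gamma+1)},\sqrt{2H}\}$, so that $n\ge2$. Repeat $D_n$ forever. Every learning rate is at most $2\cdot n^2/4\le H$.

By (1), the drift $d_{s-1}$ contributes $\varphi(A)d_{s-1}$ to $W_tv_t$, where $\varphi(\lambda)=v_t^\top\Phi_{s,t}(\lambda)\mathbf 1$. This contribution has norm at most

$$
\sqrt2\,\delta\sup_{1/\kappa\le\lambda\le1}\|v_t^\top\Phi_{s,t}(\lambda)\| .
$$

For $s$ in the current period, these suprema sum to at most $K_3n^\gamma$. For $s$ in the $j$th preceding period, (P2) and (P3) bound each one by $K_2^2(1+n^2/\kappa)^{-(j-1)}$. The contribution of $W_1$ decays geometrically for the same reason. Therefore

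$$
\limsup_te_t\le C\delta\Big(n^\gamma+n\Big(1+\frac\kappa{n^2}\Big)\Big)\le C\delta\Big(\kappa^{\gamma/(\gamma+1)}+\frac\kappa{\sqrt H}\Big).
$$

The exponent is $2/3$ for $\gamma=2$ and $3/5$ for $\gamma=3/2$.

The state stays bounded because a period is a finite composition of linear updates whose product is a strict contraction. If $d_t\to0$, apply the bound from the start of later and later periods, with $\delta$ tending to zero. This gives $e_t\to0$. ∎

### C.9 Proof for Corollary 1

For one branch, $\chi=1$. For two branches,

$$
\langle a_t,a_{t+1}\rangle=\tfrac12+2(\alpha_t-\tfrac12)(\alpha_{t+1}-\tfrac12)\ge\tfrac12\big(1-(\alpha_{t+1}-\alpha_t)^2\big),
$$

so the increment restriction gives $\chi\ge(1-\Delta^2)/2$. Theorem 1 now gives both lower bounds. Theorem 2 gives both upper bounds, with weight zero on unused branches. ∎

## Appendix D: Limitation

The upper bounds assume a quadratic loss, a fixed feature covariance, exact gradients, and a known bound on $\kappa$. The improvement from fusion is proved for modalities that carry the same features up to an orthogonal map. The constants are large and unoptimized, and we report no experiments or claims of practical speedup.

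The lower bound uses dimension $O(M^2\kappa)$, and its dependence on $M$ is not claimed to be sharp. It applies to any larger class of problems that contains our instance. It does not cover optimizers with momentum or coordinatewise scaling, such as the AdamW implementation used in the experiments of [1].
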